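# Paying Only for the Teacher: PAC-Bayes Oracle Inequalities for Very Wide and Very Deep Students

Claude

*Autonomous unpublished manuscript*

## Abstract

Dziugaite and Roy (2025) bound the risk of a Gibbs posterior sample over quantized, gated residual networks by the risk of any smaller teacher plus a complexity penalty. For a teacher with $C^*$ parameters and depth $L^*$, and a student of depth $L$ and width $d$, their penalty has order $C^*+L+L^*d$. We keep their architecture and uniform prior, and show that most of this cost can be avoided when the activation saturates and the weight grid is not symmetric about zero. For bounded rectifiers the penalty is $O(C^*+\min\{L,d\})$, and the second term is necessary. For the hard tanh on a grid with positive mean it is $O(C^*)$, with no student term. These bounds require inputs whose coordinate sum is large relative to their norm. Padding with a few ones arranges this for any bounded data, at logarithmic cost. The resulting scaling laws hold in overparameterized regimes where the earlier bound is vacuous.

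## 1 INTRODUCTION

A theory that explains generalization by the existence of a small teacher should charge the learner for that teacher and for little else. The known bounds for uniform priors also charge for the student. Their proofs copy the teacher into the student and switch off everything that remains, and each switch costs prior mass. The bounds are therefore vacuous once the student's width or depth exceeds the sample size.

In this work, we leave the surplus neurons switched on. Suppose the weight grid has nonzero mean, as does any evenly spaced grid that contains zero and has an even number of levels. If the coordinates of the residual stream have a large enough sum, a typical neuron saturates and its output does not depend on the input. The difficulty is that the neurons simulating the teacher must cancel the same sum. Left alone, the sum grows so large that each cancellation has probability $e^{-\Omega(d)}$. We use the layer gates to return it repeatedly to a window in which saturation is nearly certain and cancellation is still cheap.

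**Prior Work** Buzaglo et al. (2024) introduced the embedding argument for quantized interpolators. Their sample complexity is linear in the number of student neurons. Dziugaite and Roy (2025) extended it to deeper students and to Gibbs posteriors on noisy data. Their oracle inequality (Theorem 5.2, combined with their Theorem 4.2) is the result we improve. Madhow and Wang (2026) treat continuous weights, with a penalty that grows with the product of student width and depth. Vaintrob and Hänni (2026) allow infinite width, but for a Gaussian mean-field prior at fixed depth, and with a polynomial sample complexity whose exponent depends on the depth. We know of no earlier bound for the uniform quantized prior that is linear in the teacher's size and polylogarithmic in the student's.

### 1.1 Contributions

- In Section 3, we record a single-sample bound that only needs student and teacher to agree with high probability at each input.
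- In Section 4, we bound the prior mass of such students. We also show that the remaining student terms for the clipped ReLU are necessary, and that clipping cannot be dropped.
- In Section 5, we prove the oracle inequality. The student penalty $L+L^*d$ becomes $\min\{L,d\}$ for bounded rectifiers, and vanishes for the hard tanh on a grid with positive mean.
- In Section 6, we derive scaling laws that survive any polynomial amount of overparameterization.

## 2 PRELIMINARIES

Inputs lie in $[-R,R]^{d_0}$, with $R\ge1$, and labels lie in $\{\pm1\}$. We write $\|f\|$ for the Euclidean norm and $\Sigma(f)=\sum_i f_i$, and we set $\operatorname{sign}(0)=-1$.

We use the gated residual networks of Dziugaite and Roy (2025), counting only residual layers in the depth. A network of depth $L\geq 1$ and width $d\ge d_0$ pads its input with zeros to obtain $f_0\in\mathbb R^d$ and computes
$$
f_l=f_{l-1}+\beta_l\,\sigma(\alpha_l\odot W_lf_{l-1}+b_l),\qquad l=1,\dots,L.
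$$
Here $W_l$ is a $d\times d$ matrix, $\alpha_l,b_l$ are vectors, and the *gate* $\beta_l$ is a scalar. The score is $\phi_\theta(x)=v\cdot f_L+v_0$ and the prediction is $h_\theta(x)=\operatorname{sign}\phi_\theta(x)$.

Every parameter belongs to the integer grid
$$
\mathcal Q=\{-q_-,\dots,q_+\},\qquad q_\pm\ge1,\quad q_+\ne q_-.
$$
Two's-complement integers are an example. Let $Q=|\mathcal Q|$ and let $\mu=(q_+-q_-)/2$ be the mean of the grid. The prior $\pi$ is uniform over the student's parameters. A *teacher* $\theta^*$ is a network on the same grid, with the same activation, of depth $L^*$ and width $k\ge d_0$. It has $C^*=\Theta(L^*k^2)$ parameters.

Unless stated otherwise, the activation is of one of two kinds.

- A *bounded rectifier* with integer ceiling $M\geq1$ is a measurable map $\sigma:\mathbb R\to[0,M]$ that sends integers to integers, vanishes on $(-\infty,0]$, equals $M$ on $[M,\infty)$, and has $\sigma(1)=1$. Examples are the step function and the clipped ReLU $\min\{M,\max\{0,t\}\}$.
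- The *hard tanh* is $\min\{1,\max\{-1,t\}\}$. For it we put $M=1$.

Let $r(\theta)$ be the misclassification risk, and $\hat r(\theta)$ the empirical risk on $n\ge2$ i.i.d. examples. The Gibbs posterior $\pi_\lambda$ has density $e^{-\lambda\hat r}/Z$ with respect to $\pi$. The constant $K$ and all implied constants depend only on $(\mathcal Q,\sigma,R)$, unless we say otherwise.

## 3 ANALYSIS OF GIBBS SAMPLING

The following lemma is a standard consequence of Catoni's (2007) exponential-moment method. Jensen's inequality takes the place of the exact functional equivalence used by Dziugaite and Roy.

**Lemma 3.1.** *Let $E$ be a nonrandom set with $\pi(E)\ge e^{-\kappa}$ and $\int r\,d\pi(\cdot\mid E)\le\bar r$, where $\bar r>0$. Put $u=\kappa+2\log(2/\delta)$ and $\lambda=n\min\{1,\sqrt{u/(n\bar r)}\}$. With probability at least $1-\delta$ over the sample and $\hat\theta\sim\pi_\lambda$,*
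$$
r(\hat\theta)\le \bar r+4\sqrt{\bar r u/n}+4u/n .
$$

*Proof.* Let $a=\lambda/n\le1$. A variable $Y\in[0,1]$ satisfies $\mathbb Ee^{\pm aY}\le\exp((e^{\pm a}-1)\mathbb EY)$. Hence
$$
\mathbb E\big[Z e^{n(1-e^{-a})r(\hat\theta)}\big]=\int \mathbb E\, e^{n(1-e^{-a})r(\theta)-\lambda\hat r(\theta)}\,\pi(d\theta)\le1 .
$$
By Jensen's inequality, $-\log Z\le\kappa+\lambda\int\hat r\,d\pi(\cdot\mid E)$. The last integral is an average of $n$ i.i.d. variables in $[0,1]$ with mean at most $\bar r$. Two applications of Markov's inequality now give, with probability at least $1-\delta$,
$$
n(1-e^{-a})\,r(\hat\theta)\le n(e^a-1)\bar r+u .
$$
So $r(\hat\theta)\le(1+2a)\bar r+2u/(na)$. Substituting $a$ finishes the proof. ∎

## 4 STUDENT–TEACHER AGREEMENT THROUGH SATURATION

### 4.1 Loaded states

For a sign $s$ and $\Lambda>0$, call a vector $f$ *$(s,\Lambda)$-loaded* if
$$
s|\mu|\,\Sigma(f)\ge M+Q+Q\sqrt\Lambda\,\|f\|.
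$$
For example, a binary vector with at least $K(1+\Lambda)$ ones is $(+,\Lambda)$-loaded. Define the saturated output
$$
\xi^s(\alpha,b)=\begin{cases}\sigma(b),&\alpha=0,\\ \sigma\big(s\operatorname{sign}(\mu\alpha)M\big),&\alpha\ne0.\end{cases}
$$

**Lemma 4.1.** *Let $f\in\mathbb R^d$ be $(s,\Lambda)$-loaded and let $w$ be uniform on $\mathcal Q^d$. With probability at least $1-e^{-2\Lambda}$, for all $\alpha,b\in\mathcal Q$,*
$$
\sigma(\alpha\,w\cdot f+b)=\xi^s(\alpha,b)\quad\text{and}\quad\operatorname{sign}(w\cdot f+b)=s\operatorname{sign}\mu .
$$

*Proof.* The mean of $w\cdot f$ is $\mu\Sigma(f)$. By Hoeffding's inequality, $s\operatorname{sign}(\mu)\,w\cdot f\ge M+Q$ with the stated probability. Both conclusions follow. ∎

Let $m_s$ be the mean of $\xi^s$ for uniform $\alpha,b$. Then $m_s\in Q^{-2}\mathbb Z$. For a bounded rectifier, $m_+$ and $m_-$ are positive. For the hard tanh, $m_s=2s|\mu|/Q+2\mu/Q^2$, so $m_+>0>m_-$. In all cases $\xi^s$ is integer-valued and nonconstant.

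### 4.2 The prior mass of a teacher

Say that a set $E$ of students *imitates* $\theta^*$ on a set $\mathcal X$ if
$$
\pi\big(h_\theta(x)\ne h_{\theta^*}(x)\mid E\big)\le1/n\qquad\text{for every }x\in\mathcal X.
$$
The *cost* of $E$ is $-\log\pi(E)$.

**Theorem 4.2.** *There is a constant $K$ with the following property. Let $L\ge KL^*$, $d\ge KL^*k$ and $\Lambda\ge\log(nd)$. Let $\mathcal X$ be the set of $(+,\Lambda)$-loaded inputs.*

*(a) Some set of cost at most $K(C^*+L)$ imitates $\theta^*$ on $\mathcal X$.*

*(b) If $\sigma$ is a bounded rectifier and $\Lambda\ge\log(ndL)$, some set of cost at most $K(C^*+\min\{L,d\})$ imitates $\theta^*$ on $\mathcal X$.*

*(c) If $\sigma$ is the hard tanh and $\mu>0$, some set of cost at most $KC^*$ imitates $\theta^*$ on $\{x\in\mathcal X:\phi_{\theta^*}(x)\notin(0,2^{-L^*})\}$.*

The proof is in Appendix B. For comparison, the cost in Theorem 4.2 of Dziugaite and Roy (2025) is $\big(C^*+L-L^*+2L^*(d-k)\big)\log Q$, up to the convention for counting layers.

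The score condition in (c) holds automatically for integer inputs. A teacher with margin $\gamma\in(0,1)$ satisfies it after we append $\lceil\log_2(1/\gamma)\rceil$ identity layers.

### 4.3 What cannot be improved

**Proposition 4.3.**

*(a) For a bounded rectifier and any initial state $f_0\in[-R,R]^d$, the prior probability of predicting $-1$ is at most $Ke^{-\min\{L,d\}/K}$.*

*(b) For the clipped ReLU with zero padding, there are four inputs and a teacher of depth one and width six with the following property. For each fixed $L$, the prior probability of matching the teacher on all four inputs is $O(e^{-cd})$, with $c>0$ and constants that may depend on $L$.*

*(c) For the unclipped ReLU, any depth and any constant padding, take $N$ labeled inputs that no affine classifier fits. The prior probability of fitting them is at most $NKe^{-d/K}$.*

The proof is in Appendix C. If $E$ imitates a teacher on $N\le n/2$ inputs, then $\pi(E)$ is at most twice the probability of matching the teacher on all of them. So part (a) shows that the term $\min\{L,d\}$ in Theorem 4.2(b) has the right order for every teacher that predicts $-1$ somewhere on $\mathcal X$. Parts (b) and (c) show that a cost linear in $d$ returns if we drop either loaded inputs or saturation.

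## 5 AN (AGNOSTIC) ORACLE INEQUALITY FOR LARGE STUDENTS

Define $\Lambda$ and the student term $B$ as follows.

| Activation | $\Lambda$ | $B$ |
|---|---|---|
| hard tanh, $\mu>0$ | $\log(nd)$ | $0$ |
| bounded rectifier | $\log(ndL)$ | $\min\{L,d\}$ |
| hard tanh, $\mu<0$ | $\log(nd)$ | $L$ |

Call a teacher *admissible* if $L\ge KL^*$ and $d\ge KL^*(k+\Lambda)$. In the first row we also require $\phi_{\theta^*}(x)\notin(0,2^{-L^*})$ almost surely.

**Theorem 5.1.** *There are constants $K,K_0$ for which the following holds. Consider any one of these three settings, with arbitrary labels.*

1. *Inputs are almost surely $(+,\Lambda)$-loaded. Put $\kappa(\theta^*)=C^*+B$.*
2. *Inputs are arbitrary, and $\lceil K_0(d_0+\Lambda)\rceil$ of the student's padding entries are ones instead of zeros. Put $\kappa(\theta^*)=C^*+L^*\Lambda^2+B$.*
3. *Inputs are arbitrary and the padding is zero. Put $\kappa(\theta^*)=C^*+L^*\Lambda^2+B+d$.*

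*Let $u(\theta^*)=K\kappa(\theta^*)+2\log(2/\delta)$. There is a nonrandom $\lambda\in(0,n]$ such that, with probability at least $1-\delta$ over the sample and $\hat\theta\sim\pi_\lambda$,*
$$
r(\hat\theta)\le\min_{\theta^*\ \mathrm{admissible}}\left\{r(\theta^*)+4\sqrt{\frac{r(\theta^*)\,u(\theta^*)}{n}}+\frac{9\,u(\theta^*)}{n}\right\}.
$$

*Proof.* There are finitely many admissible teachers. Fix a minimizer.

In setting 1, Theorem 4.2 gives a set $E$ of cost $O(\kappa(\theta^*))$ whose average risk is at most $\bar r=r(\theta^*)+1/n$. Apply Lemma 3.1 and use $u\ge1$.

In setting 2, let $d_1$ be the number of ones. The vector $(x,\mathbf 1_{d_1})$ has sum at least $d_1/2$ and norm at most $\sqrt{2d_1}$, so it is loaded when $K_0$ is large. Give the teacher $d_1$ extra input coordinates, which it ignores. Its width becomes $O(k+\Lambda)$ and its size becomes $O(C^*+L^*\Lambda^2)$. Now argue as in setting 1.

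In setting 3, require the first layer to have $\beta_1=1$ and $\alpha_1=0$, with $b_1$ the indicator of $d_1$ padding coordinates. This costs $(2d+1)\log Q$, and the remaining layers are in setting 2. ∎

Setting 3 makes no change to the original learner and allows every bounded input distribution. For bounded rectifiers it already replaces $L+L^*d$ by $d+L^*\Lambda^2$.

## 6 DATA COMPLEXITY AND SCALING LAWS

Following Dziugaite and Roy (2025), let $\mathcal C(\varepsilon)$ be the least size of a quantized teacher whose risk exceeds the Bayes risk $r_0$ by at most $\varepsilon$. When $B=0$, we count only teachers that meet the score condition. Suppose that $\mathcal C(\varepsilon)=O(\varepsilon^{-p})$ for some $p>0$, and set
$$
\varepsilon_n=\begin{cases}(\Lambda^2/n)^{1/(p+1)},&r_0=0,\\(\Lambda^2/n)^{1/(p+2)},&r_0>0.\end{cases}
$$
In this section, constants may also depend on $\delta$ and the data distribution.

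**Corollary 6.1.** *In setting 2, suppose that some admissible teacher has size $O(\varepsilon_n^{-p})$ and excess risk at most $\varepsilon_n$, and that $B=O(\Lambda^2\varepsilon_n^{-p})$. Then $r(\hat\theta)-r_0=O(\varepsilon_n)$ with probability at least $1-\delta$.*

*Proof.* We may assume $\varepsilon_n\le1$. Then $u=O(\Lambda^2\varepsilon_n^{-p})$. So $u/n=O(\varepsilon_n)$ if $r_0=0$, and $u/n=O(\varepsilon_n^2)$ otherwise. Apply Theorem 5.1. ∎

The exponents are those found by Dziugaite and Roy. What changes is the range of students that attain them.

For the hard tanh with $\mu>0$ and large $n$, the hypotheses hold for every student with $L\ge n$ and $n\le d\le\mathrm{poly}(n)$. The depth has no upper limit. The earlier bound is vacuous for all of these students.

For bounded rectifiers, suppose that teachers of bounded depth achieve the size $O(\varepsilon^{-p})$. Give the student a sufficiently large fixed depth and $n^a$ parameters, for any $a\ge1$. The hypotheses again hold for large $n$. This addresses both failures reported in Section 7.3 of Dziugaite and Roy (2025). The bound converges at the scaling $a=2.7$, which they take from Kaplan et al. (2020). And when $r_0=0$ and $p<1$, an overparameterized student attains a rate faster than $n^{-1/2}$.

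## 7 DISCUSSION AND LIMITATIONS

The earlier inequality holds for every grid containing zero and every activation with $\sigma(0)=0$, whereas ours needs an off-center grid and saturation. Proposition 4.3(c) shows that some restriction on the activation is unavoidable. We prove nothing about symmetric grids.

Our constants are large, and they grow with $Q$ much faster than $\log Q$. The improvement concerns the dependence on network size for a fixed number format. For teachers that are not admissible, the earlier bound remains available. As in that bound, the temperature depends on the data distribution.

The lower bounds concern prior mass. Since $d\pi_\lambda/d\pi\le e^\lambda$, they also restrict the posteriors used here. For example, if $\lambda\le n\le\min\{L,d\}/(2K)$, a bounded-rectifier Gibbs sample predicts $-1$ at any given input with probability at most $Ke^{-\min\{L,d\}/(2K)}$. We do not claim such a lower bound for much colder posteriors.

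## A RELATED WORK

**Priors designed to prune.** Spike-and-slab priors (Polson and Ročková, 2018) and rescaled heavy-tailed priors (Castillo and Egels, 2024) adapt to small networks by making most weights zero or tiny. Our prior has no such preference, and its marginal does not change with the student's size.

**Skip connections.** Nagayasu and Watanabe (2023) give a Bayesian free energy bound for convolutional networks with skip connections that is insensitive to overparameterization. Their analysis concerns a fixed architecture as the sample size grows.

**Tools.** That couplings with nonzero mean can drive a random network into collective, possibly bistable, states is classical (Amari, 1972). The blocking argument for lower tail bounds and the hybrid argument used below are also standard.

## B PROOF OF THEOREM 4.2

### B.1 Hitting a target

**Lemma B.1.** *Let $X$ be a sum of $N$ independent variables, each ranging over an interval of length at most $a$. Suppose that $V=\operatorname{Var}X\ge4a^2$ and $t=|z-\mathbb EX|\le V/(23a)$. Put $p=64^{-(1+128t^2/V)}$. Then*
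$$
\mathbb P(X\ge z)\ge p,\qquad\mathbb P(X\le z)\ge p,\qquad\mathbb P(|X-z|\le a)\ge\frac{p^2}{N+1}.
$$

*Proof.* Let $Y$ be a centered partial sum with variance $V'\ge a^2$. Then $\mathbb EY^4\le4V'^2$. Hölder's inequality gives $\mathbb EY_+=\frac12\mathbb E|Y|\ge\sqrt{V'}/4$, and the Paley–Zygmund inequality gives $\mathbb P(Y\ge\sqrt{V'}/8)\ge1/64$.

Let $J=\max\{1,\lceil128t^2/V\rceil\}$. The hypotheses give $J\le V/(2a^2)$, so we can split the summands greedily into $J$ blocks, each of variance at least $V/(2J)\ge a^2$. With probability at least $64^{-J}$, we then have $X-\mathbb EX\ge\sqrt{JV/128}\ge t$. The same holds for $-X$. This proves the first two bounds.

Let $X'$ be an independent copy of $X$, and replace the summands of $X$ by those of $X'$ one at a time. Each of the $N+1$ resulting sums has the law of $X$. If $X\ge z\ge X'$, one of them is within $a$ of $z$. ∎

### B.2 Conventions

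We may assume that $\mathcal X$ is nonempty. Cauchy–Schwarz and $|\mu|\le Q/2$ then give $\Lambda\le d_0\le k$. In particular, $\log d\le k$.

Write $P$ for the depth of the teacher being simulated. In parts (a) and (b), $P=L^*$. We choose a large constant $A$, and then choose $K$ large in terms of $A$. Implied constants in this appendix depend on neither. Set $G=A\sqrt{dPk}$. Since $d\ge KPk$,
$$
A\sqrt K\,Pk\le G\le Ad/\sqrt K. \tag{1}
$$
We abbreviate $(s,\Lambda)$-loaded to $s$-loaded. Since $\Lambda\le k$ and $A$ is large, for any $t\ge1$,
$$
\|f\|=O(t\sqrt{dP})\ \text{ and }\ s\Sigma(f)\ge tG/2\quad\Longrightarrow\quad f\text{ is }s\text{-loaded}. \tag{2}
$$
By (1), the second hypothesis holds whenever $s\Sigma(f)=\Omega(td)$.

We will define an *ideal trajectory* $g_l(x)$, with $g_0=f_0$. Each layer it covers has a type $s\in\{\pm\}$, and each neuron there is either *programmed* or *idle*. In the ideal trajectory, an idle neuron outputs $\xi^s(\alpha,b)$. A *silent* neuron is one programmed with $\alpha=b=0$.

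Neither $E$ nor the ideal trajectory will depend on the weight rows of idle neurons. Given $E$ and all other parameters, those rows remain independent and uniform. Suppose that every ideal state read by idle neurons is loaded with the type of their layer. Then Lemma 4.1 and induction over layers show, for each fixed $x\in\mathcal X$, that
$$
\pi(\text{real trajectory}\ne\text{ideal trajectory}\mid E)\le(\#\text{ idle neurons})\,e^{-2\Lambda}. \tag{3}
$$

### B.3 Simulating the teacher

**The gates.** Define levels by $y_0=0$ and $y_l=y_{l-1}+\beta_lm_{s_l}$. The type $s_l$ is $+$ if $y_{l-1}\ge0$ and $-$ otherwise. A nonzero level has absolute value at least $Q^{-2}$.

Begin with $P$ gates equal to $1$, followed by $P$ gates equal to $-1$. Then $y_l>0$ for $0<l<2P$, and $y_{2P}=0$. For each teacher layer in turn, use one *working layer* with the teacher's gate. Follow it by *return layers* until the level is zero again. A return layer has gate $\pm1$, chosen to subtract $|m_+|$ from a positive level or add $|m_-|$ to a negative one.

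Each return takes $O(1)$ layers. To see this, rescale so that $|m_+|$ and $|m_-|$ are coprime integers $a_+$ and $a_-$. The level is then an integer. It enters the invariant interval $(-a_+,a_-)$ in $O(1)$ steps. Every step adds $a_-$ modulo $a_++a_-$, so within $a_++a_-$ further steps the residue is zero. The only point of the interval with residue zero is $0$.

The schedule therefore has $T=O(P)$ layers, and $y_T=0$. Every working layer reads the state at a time $l\ge2P$ with $y_l=0$.

**The coordinates.** The first $k$ coordinates hold the teacher's state. Their neurons are silent outside the working layers.

The next $O(\log 2P)=O(k)$ coordinates form a *ruler* $\rho$. Its entries are $1,2,4,\dots,2^{\lfloor\log_2P\rfloor}$, together with $O(1)$ copies of $P$. We take enough copies that every integer in $[0,Q^2MT]$ is a subset sum. The first $P$ layers write these entries, using $\alpha=0$ and $b\in\{0,1\}$. The ruler's neurons are silent afterwards.

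Together, the teacher and ruler coordinates have $\ell_1$ norm $O(Pk)$ and Euclidean norm $O(P\sqrt k)=O(\sqrt{dP})$ throughout the schedule.

The remaining $d'\ge d/2$ coordinates are *free*, and their neurons are idle. Their ideal values do not depend on $x$:
$$
c_{l,j}=\sum_{i\le l}\beta_i\,\xi^{s_i}(\alpha_{i,j},b_{i,j}).
$$
These integers are independent across $j$, have mean $y_l$, and satisfy $|c_{l,j}|\le QMT$. Put $F_l=\sum_j(c_{l,j}-y_l)$.

**Holding the sum in a window.** Let $\mathcal B$ be the event that all of the following hold:

1. $\|c_l-y_l\mathbf 1\|^2=O(dP)$ for $l\le T$;
2. $\|c_l-y_l\mathbf 1\|^2=\Omega(dP)$ for $2P\le l\le T$;
3. $|F_l|\le d/(4Q^2)$ for $l\le T$;
4. $G\le F_l\le3G$ for $2P\le l\le T$.

Each $c_{l,j}-y_l$ is sub-Gaussian with variance proxy $O(P)$, and has variance $\Omega(P)$ when $l\ge2P$. With suitable constants in 1 and 2, Bernstein's and Hoeffding's inequalities show that 1–3 fail with probability $O(T)e^{-\Omega(d/P)}\le e^{-\Omega(Kk)}$.

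For 4, apply Lemma B.1 to $F_{2P}$, with $a=2M$, $V=\Theta(dP)$ and $z=2G$. Its hypotheses hold by (1), and $\log N=O(k)$. So $|F_{2P}-2G|\le2M\le G/2$ with probability at least $e^{-O(A^2k)}$. The later increments are independent of $F_{2P}$ and have total variance $O(dP)$. By Kolmogorov's maximal inequality, their partial sums stay within $G/2$ of zero with probability at least $1/2$. Since $K$ is large in terms of $A$, we conclude that $\mathbb P(\mathcal B)\ge e^{-O(A^2k)}$.

On $\mathcal B$, the state $g_l(x)$ is $s_{l+1}$-loaded for every $l\le T$ and $x\in\mathcal X$. There are three cases.

- For $l=0$, this is the definition of $\mathcal X$.
- If $l>0$ and $y_l=0$, then $\Sigma(g_l)\ge G-O(Pk)\ge G/2$ and $\|g_l\|=O(\sqrt{dP})$. Use (2) with $t=1$.
- If $y_l\ne0$, then $s_{l+1}\Sigma(g_l)\ge d'|y_l|-d/(4Q^2)-O(Pk)\ge d|y_l|/8$, and $\|g_l\|\le|y_l|\sqrt d+O(\sqrt{dP})$. Use (2) with $t=\max\{1,|y_l|\}$.

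**Programming a row.** Fix an outcome in $\mathcal B$ and a time $l\ge2P$ with $y_l=0$. Call a weight row $w$ *clean* if
$$
w_{\rm ruler}\cdot\rho+w_{\rm free}\cdot c_l=0.
$$
The integer $X=w_{\rm free}\cdot c_l$ has mean $\mu F_l=O(G)$ and variance $\Theta(dP)$. Its summands have range at most $a=Q^2MT=O(P)$. By (1), Lemma B.1 applies with $z=0$, so $|X|\le a$ with probability at least $e^{-O(A^2k)}$. On that event, some choice of ruler weights in $\{-1,0,1\}$ cancels $X$, and this choice has probability $e^{-O(k)}$. Therefore
$$
\text{a clean row with prescribed first }k\text{ entries costs }O(A^2k). \tag{4}
$$

In each working layer, give the first $k$ neurons the teacher's $\alpha$ and $b$, and clean rows that extend the teacher's rows. Given the parameters determining $\mathcal B$, these conditions are independent across rows. They make the first $k$ ideal coordinates follow the teacher exactly.

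The gates, the silent neurons and the ruler cost $O(Pk)$. So, at a total cost of $O(A^2Pk^2)$, we obtain
$$
g_T(x)=\big(f^*(x),\rho,c_T\big), \tag{5}
$$
where $f^*(x)$ is the teacher's final state. All estimates below are conditional on the constrained parameters of these $T$ layers, and are uniform over their permitted values.

### B.4 Proof of part (a)

Set all later gates to zero. Take the readout $v$ to be a clean row extending $v^*$, and put $v_0=v_0^*$. By (4), the additional cost is $O(L+A^2k)$. The ideal score equals the teacher's score. There are at most $Td\le d^2$ idle neurons, so (3) is at most $1/n$. ∎

### B.5 Proof of part (b)

By part (a), we may assume $L>d$. Let $s=\operatorname{sign}\mu$. All $d$ neurons of layers $T+1,\dots,L-1$ are idle. Layer $T+1$ has type $+$ and gate $s$. The others have type $s$, and we require
$$
s\sum_{i=2}^{t}\beta_{T+i}\ge|\mu|(t-1)/2\qquad(2\le t\le L-T-1).
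$$
A random walk with positive drift stays nonnegative forever with positive probability. These gate conditions therefore cost $O(1)$. Fix gates satisfying them.

Let $\Delta_t\in\mathbb Z^d$ be the ideal vector added by the first $t$ of these layers. Its entries are $O(t)$ and share a mean $z_t$. Since $m_\pm>0$, we have $sz_t=\Omega(t)$. By Hoeffding's inequality,
$$
s\Sigma(\Delta_t)\ge d\,sz_t/2\quad\text{for all }t\geq1, \tag{6}
$$
except with probability $\sum_{t\geq1}e^{-\Omega(dt)}=e^{-\Omega(d)}$. Since $|\Sigma(g_T)|=O(G)$, it follows from (1) and (2) that, on (6), every $g_T+\Delta_t$ is $s$-loaded.

Next choose the readout as a function of $c_T$. Put $v_0=v_0^*$, and define $v$ as follows:

- Use $v^*$ on the teacher coordinates.
- Use $-\operatorname{sign}\Sigma(v^*)$ on $|\Sigma(v^*)|\le Qk$ free coordinates.
- Use $(1,-1)$ on $\lfloor d/8\rfloor$ further disjoint pairs of free coordinates, where $c_T$ is equal within each pair.
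- Use zero elsewhere.

The pairs exist because $c_T$ takes only $O(P)$ values. By construction, $\Sigma(v)=0$ and $v_{\rm free}\cdot c_T=O(Pk)$.

The variable $X=v\cdot\Delta_{L-T-1}$ has mean zero and variance $\Omega(d)$. It is a sum of at most $Ld$ independent terms of range $O(1)$. By Lemma B.1, $|X|=O(1)$ with probability $\Omega(1/(Ld))$. Since $\log(Ld)\le\Lambda\le k\le d/K$, this event and (6) hold together with probability at least $e^{-O(k)}$.

The ideal score before the last layer is now $\phi_{\theta^*}(x)$ plus an integer that does not depend on $x$. This integer has size $O(Pk)\le\lfloor d/8\rfloor$. Cancel it by taking $\beta_L=1$, $\alpha_L=0$, and a suitable $b_L\in\{0,1\}^d$ supported on the pairs.

The last layer and the readout cost $O(d)$, so the total cost is $O(A^2C^*+d)$. Finally, (3) is at most $Ld\,e^{-2\Lambda}\le1/n$. ∎

### B.6 Proof of part (c)

We reduce the teacher's state to one bit, and then let that bit decide which of two stable regimes the remaining layers enter.

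**Step 1: reduction to one bit.** Add two coordinates $z,z'$ to the teacher, initially zero, and append layers that do the following.

1. Write $z=\sigma(\phi_{\theta^*}(x))$.
2. Apply $z\mapsto z+\sigma(z)$ a total of $L^*$ times. By the score condition, $z\ge1$ if $h_{\theta^*}(x)=1$, and $z\le0$ otherwise.
3. Apply $z\mapsto z+\sigma(z-1)$, and then write $z'=\sigma(z)=h_{\theta^*}(x)$.
4. Apply $f_i\mapsto f_i-\sigma(f_i)$ to every coordinate except $z'$. These coordinates are $O(L^*)$, so a fixed number $O(L^*)$ of repetitions makes all of them zero.

The new teacher has depth $P=O(L^*)$ and width $k+2$, which we rename $k$. After adjusting $K$, Section B.3 applies to it. In (5), we now have $f^*(x)=(0,\dots,0,h_{\theta^*}(x))$.

**Step 2: two stable regimes.** Let $\Psi$ be the random classifier formed by layers $T+3,\dots,L$ and the readout. Fix states $U^+,U^-$ with $\|U^s\|=O(\sqrt{dP})$ and $s\Sigma(U^s)\ge G/2$. We claim that, uniformly in $L$,
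$$
\mathbb P\big(\Psi(U^+)=1,\ \Psi(U^-)=-1\big)=\Omega(1). \tag{7}
$$

Number the layers of $\Psi$ from $1$. Since $\mu>0$, with probability $\Omega(1)$ its gates satisfy $\sum_{i\le t}\beta_i\ge\mu t/2$ for all $t$. Fix such gates and a sign $s$. Let $f_t$ be the real trajectory from $U^s$, and let $Y_{i,j}$ be its neuron outputs. We always have $\|f_t\|=O(t\sqrt{dP})$ for $t\ge1$.

By Azuma's inequality, revealing one neuron at a time,
$$
\Big|\sum_{i\le t}\beta_i\sum_j\big(Y_{i,j}-\mathbb E[Y_{i,j}\mid f_{i-1}]\big)\Big|\le\frac{\mu|m_s|\,dt}8\quad\text{for all }t,
$$
except with probability $\sum_{t\geq1}2e^{-\Omega(dt)}\le1/8$. Work on this event. If $f_0,\dots,f_{t-1}$ are $s$-loaded, Lemma 4.1 puts each conditional mean within $2e^{-2\Lambda}\le2/d^2$ of $m_s$. Since $sm_s=|m_s|$,
$$
s\Sigma(f_t)\ge dt\Big(\frac{\mu|m_s|}2-\frac{2Q}{d^2}-\frac{\mu|m_s|}8\Big)=\Omega(dt).
$$
By (2) and induction, every $f_t$ is $s$-loaded. Applying Lemma 4.1 to the readout gives $\Psi(U^s)=s$ with conditional probability at least $3/4$ overall. A union bound over the two signs proves (7).

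**Step 3: a pivotal neuron.** Give layers $T+1$ and $T+2$ type $+$, and gates $1$ and $-1$ respectively. Let $\xi,\xi',\zeta$ be independent vectors, each consisting of $d'$ i.i.d. copies of $\xi^+$. Here $\xi$ and $\zeta$ represent the ideal outputs of the free neurons in these two layers. Define
$$
U(\xi,\zeta)=(0,\rho,c_T+\xi-\zeta).
$$
Its norm is $O(\sqrt{dP})$. By Chebyshev's inequality, Lemma B.1 and (1), the three events
$$
\Big|\sum_j(\zeta_j-m_+)\Big|\le G,\qquad\sum_j(\xi_j-m_+)\ge G,\qquad\sum_j(\xi'_j-m_+)\le-5G
$$
hold together with probability at least $e^{-O(G^2/d)}=e^{-O(A^2Pk)}$. Since $\Sigma(c_T)\in[G,3G]$, they imply $\Sigma(U(\xi,\zeta))\ge G/2$ and $\Sigma(U(\xi',\zeta))\le-G/2$. By (7),
$$
\mathbb P\big(\Psi(U(\xi,\zeta))=1,\ \Psi(U(\xi',\zeta))=-1\big)\ge e^{-O(A^2Pk)}.
$$

Replace the entries of $\xi$ by those of $\xi'$ one at a time. On this event, some replacement changes the prediction from $1$ to $-1$. There are at most $6d$ choices for its position and its old and new values. Hence there are a free coordinate $j$ and distinct $a,a'\in\{-1,0,1\}$, depending only on $c_T$, such that
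$$
\Psi\big(U(\xi^{j\to a},\zeta)\big)=1\quad\text{and}\quad\Psi\big(U(\xi^{j\to a'},\zeta)\big)=-1 \tag{8}
$$
with probability at least $e^{-O(A^2Pk)}/(6d)$. Here $\xi^{j\to a}$ denotes $\xi$ with its $j$th entry set to $a$.

We also require $\sum_{i\ne j}\xi_i\ge d'm_+/2$. This fails with probability $e^{-\Omega(d)}$. Since $d\ge KPk$ and $\log d\le k$, the two requirements together cost $O(A^2Pk)$. They involve neither neuron $j$ of layer $T+1$ nor the weight row of any idle neuron.

**Step 4: connecting the bit to the pivot.** In layer $T+1$, program two neurons with clean rows. The neuron at $z'$ outputs $\sigma(-z')=-z'$, which erases the bit. Neuron $j$ outputs $a$ when $z'=1$ and $a'$ when $z'=-1$. This is possible because the functions $\sigma(\pm z'+b)$, with $b\in\{-1,0,1\}$, realize all six pairs $(a,a')$.

All other teacher and ruler neurons in layers $T+1$ and $T+2$ are silent, and all other free neurons are idle. By (4), this step costs $O(A^2k)$.

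The state $g_{T+1}$ has sum $\Omega(d)$ and norm $O(\sqrt{dP})$, so it is $+$-loaded. The state $g_{T+2}(x)$ equals $U(\xi^{j\to a},\zeta)$ when $h_{\theta^*}(x)=1$, and $U(\xi^{j\to a'},\zeta)$ otherwise. By (8), $\Psi(g_{T+2}(x))=h_{\theta^*}(x)$.

There are at most $(T+2)d\le d^2$ idle neurons, so (3) is at most $1/n$. The total cost is $O(A^2Pk^2)=O(A^2C^*)$. ∎

## C PROOF OF PROPOSITION 4.3

**Part (a).** We may assume that $L$ and $d$ exceed a large constant. Let $s=\operatorname{sign}\mu$, and let $H_l\in[0,Md]$ be the sum of the neuron outputs in layer $l$. Then $\Sigma(f_l)-\Sigma(f_{l-1})=\beta_lH_l$, and $\beta_l$ is independent of $H_l$ and of the past.

A neuron with $\alpha=0$ and $b=1$ outputs $1$, so $\mathbb E[H_l\mid f_{l-1}]\ge d/Q^2$. Thus $s\Sigma(f_l)$ has drift at least $|\mu|d/Q^2$ and increments $O(d)$. By Azuma's inequality, $s\Sigma(f_L)=\Omega(dL)$ except with probability $e^{-\Omega(L)}$.

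We always have $\|f_L\|=O(L\sqrt d)$, so on this event $f_L$ is $(s,\Omega(d))$-loaded. By Lemma 4.1, the prediction is then $+1$ except with probability $e^{-\Omega(d)}$. ∎

**Part (b).** Let $t\in(0,1/(2Q^2))$ be irrational. In $\mathbb R^4$, label $t(e_1+e_2)$ and $t(e_3+e_4)$ by $+1$, and label $t(e_1+e_3)$ and $t(e_2+e_4)$ by $-1$. The teacher score $\sigma(x_1-x_3)+\sigma(x_3-x_1)$ produces these labels. The two pairs have the same sum, so no affine classifier does. In particular, a student whose gates all vanish fails.

Fix gates that do not all vanish. In the first layer with a nonzero gate, the mean neuron output at each of the four inputs is
$$
m=\mathbb E\sigma(tD+b),\qquad D=\alpha(w_1+w_2).
$$
Since $|tD|<1$, we have $m=\mathbb E\sigma(b)+\nu t$, where
$$
\nu=\mathbb ED\;\mathbb P(0<b<M)+\mathbb ED_+/Q-\mathbb ED_-\,\mathbb P(b=M)\ge\mathbb ED/Q=2\mu^2/Q.
$$
So $\nu$ is a positive rational number, and $m$ is irrational.

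Start a level at $\beta m$, where $\beta$ is the first nonzero gate, and update it by $y\mapsto y+\beta_lm_{\operatorname{sign}y}$. Every level is irrational. There are finitely many gate sequences, so all levels are bounded away from zero by a constant depending on $L$.

The states have bounded entries. Hence a state whose coordinate average is within $|y|/2$ of $y$ is $(\operatorname{sign}y,\Omega(d))$-loaded. By Lemma 4.1, Hoeffding's inequality and induction over the layers, the coordinate averages at all four inputs stay this close to the levels, except with probability $O(d)e^{-\Omega(d)}$. Lemma 4.1 for the readout then gives all four inputs the same prediction, except with probability $4e^{-\Omega(d)}$. ∎

**Part (c).** We may assume that $d$ is large. A student whose gates all vanish is affine, so fix gates that do not all vanish. Let $\beta$ be the last nonzero gate. For a given input, condition on the state $f$ entering that layer, and put $\omega=1+|\Sigma(f)|+\|f\|$.

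The outputs $Y_j=(\alpha_jw_j\cdot f+b_j)_+$ are i.i.d., and $Y_j/\omega$ has sub-Gaussian norm $O(1)$. The choices $(\alpha,b)=(\pm1,0)$ and $(0,1)$ give
$$
\mathbb EY_j\ge Q^{-2}\big(1+\mathbb E|w\cdot f|\big)=\Omega(\omega).
$$
Here we used $\mathbb E|w\cdot f|\ge|\mu\Sigma(f)|$ and, by symmetrization and Khintchine's inequality, $\mathbb E|w\cdot f|=\Omega(\|f\|)$.

Except with probability $O(e^{-\Omega(d)})$, the final state $f+\beta Y$ therefore has norm $O(\omega\sqrt d)$ and satisfies $\operatorname{sign}(\beta)\Sigma(f+\beta Y)=\Omega(\omega d)$. By Hoeffding's inequality for the readout, the prediction is then $\operatorname{sign}(\mu\beta)$, except with probability $e^{-\Omega(d)}$. This value does not depend on the input, and a constant classifier is affine. A union bound over the $N$ inputs completes the proof. ∎
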